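\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\n{{\bf n}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\0{{\bf 0}}
\def\cP{{\cal P}}
\def\cN{{\cal N}}
\def\rR{{\rm R}}
\def\rC{{\rm C}}
\def\rI{{\rm I}}

\begin{document}

\title{Vicious walk with a wall, time inversion, and an elementary derivation\\
of its Bogoliubov-de Gennes and chiral matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Brownian particles that start together at a wall and are conditioned to avoid
the wall and each other up to a finite time are considered. Katori, Tanemura,
Nagao and Komatsuda identified them with noncolliding Brownian meanders and
with the nonnegative eigenvalues of a Gaussian Bogoliubov-de Gennes matrix
passing from class $C$ to class $C$I. They also identified the noncolliding
generalized meanders indexed $(\nu,\nu+1)$, $\nu=0,1,2,\dots$, with the
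singular values of a chiral Gaussian matrix. We give one short proof of these
equivalences, for any number of particles and jointly at all times. Inversion
of time turns the conditioning into an initial distribution. The remaining step
is a comparison of averages of symmetric polynomials, which reduces to the
eigenvalues of $2\times2$ matrices. The proof needs no Harish-Chandra integral,
no Jacobian of diagonalization and no stochastic differential equation.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Particles on a line that are only forbidden to meet repel each other at all
distances, and the repulsion is often exactly that of the eigenvalues of a
random matrix. The vicious walkers of Fisher \cite{Fis84} are the basic
example. When collisions are forbidden forever, their continuum limit is the
eigenvalue process of a hermitian Brownian motion \cite{Dys62,Gra99}. When they
are forbidden only until a time $T$, Katori and Tanemura \cite{KT02} found
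instead the two-matrix model of Pandey and Mehta \cite{PM83}, in which a
complex matrix becomes real as $t\to T$.

Katori, Tanemura, Nagao and Komatsuda \cite{KTNK03} placed an absorbing wall at
the origin. They related the new system to the generalized meanders of Yor
\cite{Yor92}, which are Bessel processes of dimension $2(\nu+1)$ weighted by
the power $-\kappa$ of their positions at time $T$. Their main result consists
of three equivalences in distribution for $N$ particles.
\begin{description}
\item{(i)} The noncolliding Brownian motions with a wall are the noncolliding
meanders indexed $(\nu,\kappa)=(1/2,1)$.
\item{(ii)} For $\nu=0,1,2,\dots$, the noncolliding meanders indexed
$(\nu,\nu+1)$ and started from the origin are the singular values of an
$(N+\nu)\times N$ complex matrix $M(t)$.
\item{(iii)} The system in (i), started from the origin, is given by the
nonnegative eigenvalues of a $2N\times2N$ Bogoliubov-de Gennes (BdG) matrix
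$M(t)$.
\end{description}
In (ii) and (iii), $M(t)$ is the sum of a complex Gaussian matrix with variance
$t(1-t/T)$ and an independent real one with variance $t^2/T$. It describes a
transition from the chiral Gaussian unitary ensemble (chGUE) to the chiral
Gaussian orthogonal ensemble (chGOE) in (ii), and from the class $C$ to the
class $C$I of Altland and Zirnbauer \cite{AZ97} in (iii).

We know of two earlier routes to (ii) and (iii). The original one treats a
fixed time. It uses the Jacobians of diagonalization for complex and real
matrices, and for each of the two families it quotes an integral formula of
Harish-Chandra type \cite{HC57,JSV96,Nag03}. These formulae are theorems in
their own right. Their proof by heat flow \cite{IZ80,McS19} combines the radial
part of the Laplacian with a steepest-descent analysis of the group integral.
The second route is due to Katori and Tanemura \cite{KT03,KT04} (see also the
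review \cite{KT11}), and it gives equivalence of the whole processes. It
derives stochastic differential equations for eigenvalues by the method of Bru
\cite{Bru89}, and identifies their solution with a temporally homogeneous
noncolliding process. The drifts are singular at collisions, in particular at
the starting point. The time $T$ is then brought in through a multivariate
Imhof relation and the known eigenvalue densities of the complex and the real
ensembles.

The aim of the present paper is to prove the equivalences, also for the whole
processes, without any of these inputs. Two observations suffice. First, if the
particle positions $\X(t)$ are divided by $t$ and followed in the time
$1/t-1/T$, they form a temporally homogeneous process with an explicit initial
density. The singular starting point is sent to infinite time. Second, both
this initial density and the transition density are recognized from their
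averages of symmetric polynomials. Such a test function is a polynomial in the
matrix elements, so degenerate eigenvalues need no attention. The heat
semigroup acts on it as a finite sum, so no uniqueness theorem for a
differential equation is required. A single identity, Eq.~(\ref{eq:matrixheat})
below, then gives the transition density when it is applied to complex matrices
and the initial density when it is applied to real ones.

The tools have earlier sources, although we prove what we use of them. Time
inversion of Bessel processes goes back to Watanabe \cite{Wat75}, and Lawi
\cite{Law05} discussed it for homogeneous eigenvalue processes. Matrix
ensembles evolving from a real initial ensemble underlie \cite{PM83,Nag03}. The
radial part of the Laplacian is classical \cite{HC57,Dys62}, and its
conjugation to a free operator is the first step of \cite{IZ80}. Dyson
\cite{Dys62} read off eigenvalue densities from this operator, and this was
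done in polynomial coordinates in \cite{BZ13,JS15}. Ramanan and Shkolnikov
\cite{RS16} identified Markov kernels through symmetric polynomials and the
moment problem. The homogeneous transition density that we recover on the way
is that of Grabiner \cite{Gra99} and of K\"onig and O'Connell \cite{KO01}. Our
contribution is the resulting short proof of the finite-$T$ theorem. Apart from
textbook calculus and linear algebra, we take for granted only the Bessel
transition density and the Karlin-McGregor determinant, by which the systems
are defined.

In Section II we define the systems, prove (i), and take the limit in which all
particles start from the origin. Section III contains the polynomial averages
and the time inversion. In Section IV we prove (ii) and (iii) together. A
formula for moments is noted in Section V, and Section VI summarizes the
results.

\section{NONCOLLIDING MEANDERS AND VICIOUS WALK WITH A WALL}

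\subsection{Definitions and the first equivalence}

Fix $N\geq1$, $T>0$, an integer $d=2(\nu+1)\geq2$ and $\kappa\in[0,d)$. Set
\[
W=\{\x\in\R^N:0<x_1<\cdots<x_N\},\qquad
h(\x)=\prod_{j<k}(x_k^2-x_j^2).
\]
The modulus of a $d$-dimensional Brownian motion has the transition density
\cite{RY98}
\begin{equation}
p(t,y|x)=p(t,y|0)\,e^{-x^2/2t}\,\phi\!\left(\frac{xy}{t}\right),\qquad
p(t,y|0)=\frac{y^{2\nu+1}e^{-y^2/2t}}{2^{\nu}\Gamma(\nu+1)t^{\nu+1}},
\label{eq:bessel}
\end{equation}
where
\[
\phi(z)=\Gamma(\nu+1)\left(\frac2z\right)^{\nu}I_\nu(z)
=\sum_{m\geq0}c_mz^{2m},\qquad
c_m=\frac{\Gamma(\nu+1)}{4^m\,m!\,\Gamma(m+\nu+1)}.
\]
Since $0<c_m\leq1/(2m)!$, we have $\phi(z)\leq\cosh z$.

By the Karlin-McGregor formula \cite{KM59}, $N$ independent copies of a
one-dimensional diffusion, killed at their first collision, have as transition
density the determinant of the one-particle densities. For $\x,\y\in W$ put
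\[
f(t,\y|\x)=\det_{1\leq j,k\leq N}[p(t,y_k|x_j)],\qquad
\cN(t,\x)=\int_Wd\y\,f(t,\y|\x)\prod_jy_j^{-\kappa},
\]
with $\cN(0,\x)=\prod_jx_j^{-\kappa}$. The {\it noncolliding meanders indexed
$(\nu,\kappa)$} are $N$ Bessel processes, weighted by $\prod_jy_j^{-\kappa}$ at
time $T$ and conditioned not to collide until then. Their transition density is
\begin{equation}
g(s,\x;t,\y)=\frac{f(t-s,\y|\x)\,\cN(T-t,\y)}{\cN(T-s,\x)},
\qquad0\leq s<t\leq T.
\label{eq:g}
\end{equation}

The {\it noncolliding Brownian motions with a wall}, the continuum version of
vicious walkers with a wall, are defined by the same formulae with no weight at
time $T$ and with $p$ replaced by
\[
\widehat p(t,y|x)=\frac{e^{-(y-x)^2/2t}-e^{-(y+x)^2/2t}}{\sqrt{2\pi t}}.
\]
We denote the resulting functions by $\widehat f$, $\widehat\cN$ and
$\widehat g$. For $\nu=1/2$ we have $\phi(z)=z^{-1}\sinh z$, so that
$p=(y/x)\widehat p$. If also $\kappa=1$, then
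\[
f(t,\y|\x)=\widehat f(t,\y|\x)\prod_j\frac{y_j}{x_j},\qquad
\cN(t,\x)=\widehat\cN(t,\x)\prod_j\frac1{x_j}.
\]
The products cancel in (\ref{eq:g}), as observed in \cite{KTNK03}. Hence
{\it $g=\widehat g$ for $(\nu,\kappa)=(1/2,1)$}, which is (i).

\subsection{Start from the origin}

Let $\Pi_t(\y)=\prod_jp(t,y_j|0)$ and
$\psi_k(\xi)=\sum_mc_m(y_k/t)^{2m}\xi^m$. By (\ref{eq:bessel}) and row
operations,
\[
\frac{f(t,\y|\x)}{h(\x)}
=\Pi_t(\y)\,e^{-|\x|^2/2t}
\det_{1\leq j,k\leq N}\Big[\psi_k[x_1^2,\dots,x_j^2]\Big],
\]
where the entries are Newton's divided differences. By the mean value theorem,
the $(j,k)$ entry equals $\psi_k^{(j-1)}(\xi)/(j-1)!$ for some
$\xi\in[0,x_N^2]$. It therefore tends to $c_{j-1}(y_k/t)^{2(j-1)}$ as
$\x\to\0$, and the Vandermonde determinant gives
\[
\frac{f(t,\y|\x)}{h(\x)}\to c_0\cdots c_{N-1}\,\Pi_t(\y)\,h(\y/t).
\]
For $x_N\leq1$ the entry is at most
$\sum_m2^mc_m(y_k/t)^{2m}\leq\cosh(\sqrt2\,y_k/t)$. Since $2\nu+1-\kappa>-1$,
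dominated convergence allows us to take the same limit inside
$\cN(T,\x)/h(\x)$. Thus $g(0,\x;t,\y)$ converges, as $\x\to\0$ in $W$, to
\begin{equation}
g(0,\0;t,\y)=\frac1Z\,\Pi_t(\y)\,h(\y/t)\,\cN(T-t,\y),\qquad
Z=\int_Wd\y\,\Pi_T(\y)\,h(\y/T)\prod_jy_j^{-\kappa}.
\label{eq:g0}
\end{equation}
We write $\X(t)$, $0\leq t\leq T$, for the process with $\X(0)=\0$ defined by
(\ref{eq:g}) and (\ref{eq:g0}).

\section{SYMMETRIC POLYNOMIALS AND TIME INVERSION}

\subsection{Test functions}

Let $\cP$ be the algebra of symmetric polynomials in $x_1^2,\dots,x_N^2$. Two
probability measures on $\overline W$ with Gaussian tails are equal if they
give the same average to every $P\in\cP$. Indeed, symmetrize them over
permutations and sign changes of the coordinates. The two measures on $\R^N$ so
obtained have the same moments. Their Fourier transforms are entire functions
with the same Taylor series, so they coincide. Ordering the absolute values of
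the coordinates returns the original measures.

For $\alpha>-1$ and $\beta\geq0$, let
$w_{\alpha,\beta}(\x)=h(\x)^\beta\prod_jx_j^\alpha$ and
\begin{equation}
L_{\alpha,\beta}=\Delta+(\nabla\ln w_{\alpha,\beta})\cdot\nabla
=\sum_j\left(\partial_j^2+\frac{\alpha}{x_j}\partial_j\right)
+\beta\sum_{j<k}\left(\frac{\partial_k-\partial_j}{x_k-x_j}
+\frac{\partial_k+\partial_j}{x_k+x_j}\right).
\label{eq:L}
\end{equation}
We call the hyperplanes $x_j=0$ and $x_k=\pm x_j$ {\it mirrors}. Every
$P\in\cP$ is invariant under reflection in a mirror, so its normal derivative
vanishes there, and each quotient in $L_{\alpha,\beta}P$ is a polynomial. The
operator also commutes with permutations and sign changes. Hence it maps $\cP$
into itself and lowers the degree by two. All exponentials of operators below
are therefore finite sums.

If $B(u)$ is a standard Brownian motion from the origin of a Euclidean space
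with Laplacian $\Delta$, and $F$ is a polynomial, then Taylor's formula and the
Gaussian moments give
\begin{equation}
\langle F(v+B(u))\rangle=(e^{u\Delta/2}F)(v).
\label{eq:gauss}
\end{equation}

\subsection{Two averages}

Consider first the kernel
\[
q(u,\y|\x)=\frac{h(\y)}{h(\x)}f(u,\y|\x),\qquad\x,\y\in W.
\]
A polynomial $Q$ in $x_1^2,\dots,x_N^2$ is a polynomial on $(\R^d)^N$ when
$x_j$ is read as the modulus of the $j$-th component. The Laplacian of that
space acts on it as $L_{2\nu+1,0}$, so (\ref{eq:gauss}) becomes
\[
\int_{(0,\infty)^N}d\y\,Q(\y)\prod_jp(u,y_j|x_j)
=(e^{uL_{2\nu+1,0}/2}Q)(\x).
\]
Take $Q=hP$ with $P\in\cP$. As $Q$ is antisymmetric, the left-hand side equals
$\int_Wd\y\,f(u,\y|\x)Q(\y)$. For the right-hand side, note that
$L_{2\nu+1,0}h$ is an antisymmetric polynomial in the $x_j^2$ of lower degree
than $h$, and so it is zero. The product rule then gives
$L_{2\nu+1,0}(hP)=hL_{2\nu+1,2}P$, and therefore
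\begin{equation}
\int_Wd\y\,q(u,\y|\x)P(\y)=(e^{uL_{2\nu+1,2}/2}P)(\x).
\label{eq:qav}
\end{equation}
The case $P=1$ shows that $q$ is a probability density in $\y$. It has Gaussian
tails because $\phi\leq\cosh$.

Consider next the probability density on $W$
\[
\rho_{\alpha,\beta}(\x;u)\propto w_{\alpha,\beta}(\x)\,e^{-|\x|^2/2u}.
\]
Omitting the indices, we have for homogeneous $P\in\cP$ of degree $2m$
\[
\nabla\cdot(\rho\nabla P)=\rho\left(LP-\frac{\x\cdot\nabla P}{u}\right)
=\rho\left(LP-\frac{2m}{u}P\right).
\]
The integral of the left-hand side over $W$ vanishes. Indeed, the normal
component of $\rho\nabla P$ is zero on $x_j=x_{j+1}$, is $O(x_1^{\alpha+1})$ as
$x_1\to0$, and has Gaussian decay at infinity. Thus
$\int_W\rho P=(u/2m)\int_W\rho LP$ for $m\geq1$, and iteration gives
$\int_W\rho P=(u/2)^mL^mP/m!$. By linearity, for every $P\in\cP$,
\begin{equation}
\int_Wd\x\,\rho_{\alpha,\beta}(\x;u)P(\x)=(e^{uL_{\alpha,\beta}/2}P)(\0).
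\label{eq:rhoav}
\end{equation}

\subsection{Time inversion}

Let $0<s<t\leq T$ and $u=1/s-1/t$. Substitution in (\ref{eq:bessel}) shows that
\[
p(s,x|0)\,p(t-s,y|x)=\frac1s\,
p\!\left(u,\frac xs\,\Big|\,\frac yt\right)p(t,y|0).
\]
In fact, up to the common factor $\{2^\nu\Gamma(\nu+1)\}^{-2}$, each side
equals
\[
\frac{(xy)^{2\nu+1}}{\{s(t-s)\}^{\nu+1}}
\exp\left(-\frac{tx^2}{2s(t-s)}-\frac{y^2}{2(t-s)}\right)
\phi\!\left(\frac{xy}{t-s}\right).
\]
Taking determinants, we obtain
$\Pi_s(\x)f(t-s,\y|\x)=s^{-N}f(u,\x/s\,|\,\y/t)\,\Pi_t(\y)$. Multiplication by
$h(\x/s)\cN(T-t,\y)/Z$ turns this into
\begin{equation}
g(0,\0;s,\x)\,g(s,\x;t,\y)
=s^{-N}q\!\left(\frac1s-\frac1t,\frac{\x}{s}\,\Big|\,\frac{\y}{t}\right)
g(0,\0;t,\y).
\label{eq:reverse}
\end{equation}
Integration over $\x$ confirms that (\ref{eq:g0}) is consistent with
(\ref{eq:g}). A further integration over $\y$ at $t=T$ confirms that it has
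total mass one.

For $0<t_1<\cdots<t_m=T$, repeated use of (\ref{eq:reverse}) writes the joint
density of $\X(t_1),\dots,\X(t_m)$ as
\[
g(0,\0;T,\x^{(m)})\prod_{i=1}^{m-1}t_i^{-N}
q\!\left(\frac1{t_i}-\frac1{t_{i+1}},
\frac{\x^{(i)}}{t_i}\,\Big|\,\frac{\x^{(i+1)}}{t_{i+1}}\right).
\]
By (\ref{eq:g0}) the first factor is $\rho_{2\nu+1-\kappa,1}(\x^{(m)};T)$.
Passing to the variables $\x^{(i)}/t_i$, we arrive at the following
description. {\it The process $\Y(u)$, $u\geq0$, defined by
\begin{equation}
\X(t)=t\,\Y\!\left(\frac1t-\frac1T\right),\qquad0<t\leq T,
\label{eq:inversion}
\end{equation}
is a Markov process with transition density $q$ and initial density
$\rho_{2\nu+1-\kappa,1}(\,\cdot\,;1/T)$.}

\section{CHIRAL AND BOGOLIUBOV-DE GENNES RANDOM MATRICES}

\subsection{Matrix spaces}

We treat two cases together. In each we specify a real Euclidean space $V_\rC$
of complex matrices, a map $\lambda:V_\rC\to\overline W$, and diagonal matrices
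$D(\x)$ with $\lambda(D(\x))=\x$ for $\x\in\overline W$.

In the {\it chiral case}, $\nu$ is a nonnegative integer and $\kappa=\nu+1$.
The space $V_\rC$ consists of all complex $(N+\nu)\times N$ matrices, with
$\|H\|^2={\rm tr}\,H^\dagger H$. The vector $\lambda(H)$ lists the singular
values in increasing order, and $D(\x)_{jk}=x_k\delta_{jk}$.

In the {\it BdG case}, $(\nu,\kappa)=(1/2,1)$. The space $V_\rC$ consists of
the matrices
\[
H=\begin{pmatrix}a&b\\ b^\dagger&-a^T\end{pmatrix},\qquad
a=a^\dagger,\quad b=b^T,
\]
with $N\times N$ blocks and $\|H\|^2=\frac12{\rm tr}\,H^2$. These are exactly
the hermitian matrices that anticommute with the antiunitary map
$\theta(v,v')=(-\overline{v'},\overline v)$ of $\C^N\oplus\C^N$. Their
eigenvalues thus have the form $\pm\lambda_1(H),\dots,\pm\lambda_N(H)$ with
$\lambda(H)\in\overline W$. We put $D(\x)={\rm diag}(\x,-\x)$.

In both cases $V_\rC$ is the orthogonal sum of the subspace $V_\rR$ of its real
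matrices and the subspace $V_\rI$ of its purely imaginary ones, and
$|\lambda(H)|=\|H\|$. The Gaussian ensemble with variance $u$ on $V_\rC$ or
$V_\rR$ has density proportional to $e^{-\|H\|^2/2u}$. On $V_\rC$ this is the
chGUE or the class $C$, and on $V_\rR$ it is the chGOE or the class $C$I.

Let $V$ stand for $V_\rC$ or $V_\rR$. We need two facts of linear algebra.
First, $P\circ\lambda$ is a polynomial on $V$ for every $P\in\cP$. This holds
because $\cP$ is generated by the sums $\sum_jx_j^{2m}$, which become
${\rm tr}\,(H^\dagger H)^m$ or $\frac12{\rm tr}\,H^{2m}$.

Second, every $H$ in a dense subset of $V$ is carried to $D(\lambda(H))$ by a
linear isometry of $V$ that preserves $\lambda$. In the chiral case this is the
complex or real singular value decomposition. In the BdG case, suppose that
$\det H\neq0$. Choose orthonormal eigenvectors $v_1,\dots,v_N$ for
$\lambda_1(H),\dots,\lambda_N(H)$, real if $H$ is real. The matrix
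$U=(v_1,\dots,v_N,\theta v_1,\dots,\theta v_N)$ is unitary, commutes with
$\theta$, and is real if $H$ is real. Conjugation by $U$ is the required
isometry.

\subsection{Laplacian from $2\times2$ blocks}

Let $P\in\cP$ and $F=P\circ\lambda$. We compute the Laplacian $\Delta_VF$ at
$D(\x)$, $\x\in W$, as the sum of the second derivatives along an orthonormal
basis. The $N$ unit directions $\partial D/\partial x_j$ contribute
$\sum_j\partial_j^2P$. We complete them to a basis of $V_\rC$ by the following
matrices, each of which is assigned to a mirror:
\[
\begin{array}{c|c|c}
\mbox{mirror}&\mbox{chiral case}&\mbox{BdG case}\\ \hline
x_j=0&iE_{jj},\quad\zeta E_{\ell j}\ (N<\ell\leq N+\nu)&b=\zeta E_{jj}\\[2pt]
x_k=x_j&(\zeta E_{jk}+\overline\zeta E_{kj})/\sqrt2&
a=(\zeta E_{jk}+\overline\zeta E_{kj})/\sqrt2\\[2pt]
x_k=-x_j&(\zeta E_{jk}-\overline\zeta E_{kj})/\sqrt2&
b=\zeta(E_{jk}+E_{kj})/\sqrt2
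\end{array}
\]
Here $j<k$, $\zeta\in\{1,i\}$, the $E_{jk}$ are matrix units, and in the last
column the other one of $a,b$ is zero. The real members of this basis form a
basis of $V_\rR$.

Let $A$ be a matrix in the table. Let $\n$ be the unit normal of its mirror,
oriented so that $r=\n\cdot\x>0$. We claim that adding $\varepsilon A$ only
changes the distance from that mirror, from $r$ to $\sqrt{r^2+\varepsilon^2}$:
\begin{equation}
F(D(\x)+\varepsilon A)
=P\!\left(\x+\big(\sqrt{r^2+\varepsilon^2}-r\big)\n\right).
\label{eq:pyth}
\end{equation}

For the mirror $x_j=0$ we have $r=x_j$. In the chiral case the columns remain
orthogonal, and the length of the $j$-th becomes $\sqrt{x_j^2+\varepsilon^2}$.
In the BdG case only the block
$\left(\begin{smallmatrix}x_j&\varepsilon\zeta\\
\varepsilon\overline\zeta&-x_j\end{smallmatrix}\right)$ is affected, and its
eigenvalues are $\pm\sqrt{x_j^2+\varepsilon^2}$.

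For the mirror $x_k=\eta x_j$, $\eta=\pm1$, we have
$r=|x_j-\eta x_k|/\sqrt2$, and the affected block is
\[
\begin{pmatrix}x_j&\varepsilon\zeta/\sqrt2\\
\varepsilon\overline\zeta/\sqrt2&\eta x_k\end{pmatrix}.
\]
In the chiral case with $\eta=-1$ this form is reached by changing the sign of
the $k$-th row, which does not alter singular values. In the BdG case there is
also a second block with the opposite eigenvalues. So in all cases $x_j$ and
$x_k$ are replaced by the absolute values of the eigenvalues of the displayed
block. Write these eigenvalues as $x_j'$ and $\eta x_k'$, in the same order as
$x_j$ and $\eta x_k$. Then
\[
x_j'+\eta x_k'=x_j+\eta x_k,\qquad
(x_j'-\eta x_k')^2=(x_j-\eta x_k)^2+2\varepsilon^2.
\]
Since $P$ is unchanged by permutations and sign changes, (\ref{eq:pyth})
follows.

The second derivative of (\ref{eq:pyth}) at $\varepsilon=0$ is
$(\n\cdot\nabla P)/(\n\cdot\x)$. This is the quotient that belongs to the same
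mirror in (\ref{eq:L}). Summing over the basis, we obtain
\begin{equation}
\Delta_V(P\circ\lambda)=(L_{\alpha,\beta}P)\circ\lambda
\label{eq:radial}
\end{equation}
at $D(\x)$, where $\alpha$ counts the basis matrices assigned to a mirror
$x_j=0$, and $\beta$ counts those assigned to any one of the other mirrors.
Both sides of (\ref{eq:radial}) are polynomials on $V$, and both are invariant
under the isometries of Section IV A. By continuity the equality holds on all
of $V$.

From the table, $(\alpha,\beta)$ is $(2\nu+1,2)$ for the chGUE, $(\nu,1)$ for
the chGOE, $(2,2)$ for the class $C$ and $(1,1)$ for the class $C$I. In both
the chiral and the BdG case, this says that
\begin{equation}
(\alpha,\beta)=(2\nu+1,2)\ \mbox{ for }V_\rC,\qquad
(\alpha,\beta)=(2\nu+1-\kappa,1)\ \mbox{ for }V_\rR.
\label{eq:count}
\end{equation}

\subsection{Equivalence of the processes}

Let $B_V$ be a standard Brownian motion in $V$ started from zero. By
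(\ref{eq:gauss}) and repeated use of (\ref{eq:radial}),
\begin{equation}
\big\langle P(\lambda(H+B_V(u)))\big\rangle
=(e^{uL_{\alpha,\beta}/2}P)(\lambda(H)),\qquad H\in V,\quad P\in\cP.
\label{eq:matrixheat}
\end{equation}
The right-hand side is that of (\ref{eq:rhoav}) if $H=0$, and that of
(\ref{eq:qav}) if $V=V_\rC$. All the distributions concerned have Gaussian
tails, so Section III A yields two conclusions for $u>0$.
\begin{description}
\item{(a)} $\lambda(B_V(u))$ has the density
$\rho_{\alpha,\beta}(\,\cdot\,;u)$, with the indices (\ref{eq:count}).
\item{(b)} If $H\in V_\rC$ and $\lambda(H)\in W$, then
$\lambda(H+B_{V_\rC}(u))$ has the density $q(u,\,\cdot\,|\lambda(H))$.
\end{description}

Now let $G$ be a Gaussian matrix in $V_\rR$ with variance $1/T$, independent of
$B=B_{V_\rC}$. By (a), $\lambda(G)$ has the same density as $\Y(0)$. The
density in (b) is carried by $W$ and depends on $H$ only through $\lambda(H)$.
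Since $B$ has independent increments, successive conditioning shows that
$\lambda(G+B(u))$, $u\geq0$, has the finite-dimensional distributions of $\Y$.
Define
\begin{equation}
M(t)=t\left\{G+B\!\left(\frac1t-\frac1T\right)\right\},\quad0<t\leq T,
\qquad M(0)=0.
\label{eq:M}
\end{equation}
As $\lambda(tH)=t\lambda(H)$, comparison with (\ref{eq:inversion}) proves the
following result.

\medskip
\noindent{\bf Theorem.} {\it Let $N\geq1$ and $T>0$. In the chiral case
$(\nu,\kappa)=(\nu,\nu+1)$, $\nu=0,1,2,\dots$, and in the BdG case
$(\nu,\kappa)=(1/2,1)$, the noncolliding meanders $\X(t)$ started from the
origin and the process $\lambda(M(t))$ have the same finite-dimensional
distributions on $[0,T]$.}
\medskip

At a fixed time, (\ref{eq:M}) is the sum of independent Gaussian matrices in
$V_\rR$ and $V_\rC$ with the respective variances
\[
\sigma'^2=\frac{t^2}{T},\qquad\sigma^2=t\left(1-\frac tT\right).
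\]
These are the two-matrix models of \cite{KTNK03}, so (ii) and (iii) are proved.
As a process, $M$ is centered Gaussian with independent coordinates in the
above basis. For $s\leq t$, a coordinate in $V_\rR$ has covariance
$st\{1/T+(1/t-1/T)\}=s$, and a coordinate in $V_\rI$ has covariance
$st(1/t-1/T)=s(1-t/T)$. Thus the real part of $M$ is a Brownian motion and its
imaginary part is an independent Brownian bridge of duration $T$, which is the
form used in \cite{KT03,KT04}.

In \cite{KTNK03} the statement (iii) is also displayed as
\begin{equation}
\widehat g(0,\0;t,\y)\propto w_{2,2}(\y)\int dU\,\mu_t(U^\dagger D(\y)U),
\qquad0<t<T,
\label{eq:haar}
\end{equation}
where $\mu_t$ is the density of $M(t)$ on $V_\rC$, and $dU$ is the Haar measure
of the unitary matrices commuting with $\theta$. This form follows as well. The
averaged density $\overline\mu_t(H)=\int dU\,\mu_t(U^\dagger HU)$ induces the
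same distribution of $\lambda$ as $\mu_t$. Its ratio to the Gaussian density
with variance one is a constant multiple of
$\overline\mu_t(D(\y))e^{|\y|^2/2}$, where $\y=\lambda(H)$. Multiplying this
ratio by the density $\rho_{2,2}(\y;1)$ from (a) gives (\ref{eq:haar}).

\section{MOMENTS OF NONCOLLIDING MEANDERS}

Section III did not use matrices, and it applies to every integer $d\geq2$ and
every $\kappa\in[0,d)$. Combine (\ref{eq:qav}), (\ref{eq:rhoav}) and
(\ref{eq:inversion}), and note that $L[P(t\,\cdot)]=t^2(LP)(t\,\cdot)$. For all
these indices and all $P\in\cP$ we obtain the finite formula
\begin{equation}
\langle P(\X(t))\rangle
=\left(e^{\sigma'^2L_{2\nu+1-\kappa,1}/2}\,
e^{\sigma^2L_{2\nu+1,2}/2}P\right)(\0).
\label{eq:moments}
\end{equation}

As a check, let $S_m=\sum_jx_j^m$. From (\ref{eq:L}),
\[
L_{\alpha,\beta}S_2=2N\{1+\alpha+\beta(N-1)\},\qquad
L_{\alpha,\beta}S_4=4\{3+\alpha+2\beta(N-1)\}S_2.
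\]
For the system with a wall, (\ref{eq:moments}) then gives
\[
\langle S_4(\X(t))\rangle
=N\left\{(4N+1)(2N+1)\sigma^4+2(4N+1)(N+1)\sigma^2\sigma'^2
+2(N+1)^2\sigma'^4\right\}.
\]
In the variables $c^2=2\sigma^2+\sigma'^2$ and $\gamma=\sigma'^2/c^2$ this is
\[
\frac{c^4}{4}\left\{8N^3+(6+8\gamma+2\gamma^2)N^2
+(1+2\gamma+5\gamma^2)N\right\},
\]
in agreement with the value found in \cite{KTNK03} by counting M\"obius graphs.

\section{CONCLUDING REMARKS}

For every $N\geq1$ and $T>0$ we have proved the three equivalences of
\cite{KTNK03}: (i) as an equality of transition densities, and (ii) and (iii),
for systems started from the origin, as equalities of all finite-dimensional
distributions. The limit defining the start from the origin was derived as
well. The passage from lattice walks to the continuum and the general graph
expansion of moments are separate parts of that paper, which we have not
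revisited.

The only calculation on the matrix side is (\ref{eq:pyth}), and it explains
which matrices go with which meanders. Each mirror $x_k=\pm x_j$ carries one
real and one imaginary matrix direction. Each mirror $x_j=0$ carries $d-1$
directions, of which $\kappa$ are imaginary. For $N=1$ this is the
representation of a meander as the modulus of $d-\kappa$ Brownian motions and
$\kappa$ Brownian bridges \cite{Yor92}.

The question raised in \cite{KTNK03} of a matrix model for $d=5,7,9,\dots$ is
not answered here. The time inversion (\ref{eq:inversion}) and the moment
formula (\ref{eq:moments}) do hold in those dimensions.

\end{document}
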